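# Robust Covering from Randomized and Average-Case Online Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige, Jain, Mahdian and Mirrokni used deterministic online algorithms to approximate two-stage robust covering problems with exponentially many scenarios. We determine what remains of this connection when the online algorithm is randomized, and show that for matroid scenarios it need only be competitive on average. We consider covering problems in which each of $n$ clients imposes its own monotone constraint, with a uniform inflation factor.

Suppose a polynomial-time algorithm is $\alpha$-competitive on i.i.d. requests from any known distribution. Then the problem of finding the $k$ clients that are costliest to cover has a randomized $(\frac{e}{e-1}+\epsilon)\alpha$-approximation. The robust problem whose scenarios form a matroid has a randomized $O(\alpha\log n/\log\log n)$-approximation. The extra factor is necessary unless NP $\subseteq$ BPP, even for algorithms that are competitive on every fixed sequence.

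For algorithms of the latter kind we also settle the oracle model. With $\mathrm{poly}(n)$ calls to an exact worst-scenario oracle and unrestricted computation, the extra factor is $n^{1/4}$ up to logarithmic factors. This lower bound uses exponentially many resources, but the two models also separate on explicit instances. Robust group Steiner tree on trees, with input size $s$, has an $O(\log^2 s)$-approximation for every matroid. In the oracle model, $\mathrm{poly}(s)$ calls cannot guarantee a ratio better than $2^{(1-o(1))\sqrt{\log s}}$.

## 1 Introduction

A planner buys resources today, and tomorrow an adversary announces which clients must be served. Whatever is missing must then be bought at a higher price. Dhamdhere, Goyal, Ravi and Singh [5] gave approximation algorithms for such *two-stage robust* problems when the possible scenarios are listed. Feige, Jain, Mahdian and Mirrokni [10] allowed exponentially many scenarios, described by a bound on the number of clients or by an oracle.

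The central idea of [10] is to use an online algorithm. One repeatedly requests the client on which the algorithm would spend the most, and this produces a nearly worst scenario. Gupta, Nagarajan and Ravi [16] turned the idea into a general reduction from robust to online covering. Their reduction handles matroids and oracles, and it loses no factor that depends on the number of clients.

This reduction requires an online algorithm that is deterministic and competitive on every sequence. Both requirements are restrictive. The published polylogarithmic algorithms for group Steiner tree [1], group Steiner forest [24], directed Steiner tree [3] and survivable network design with bounded requirements [15] are randomized. Also, worst-case competitive ratios can be much larger than average-case ones. For Steiner tree the ratio drops from logarithmic to constant on i.i.d. requests from a known distribution [12].

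Results beyond the reach of the reduction have been proved one problem at a time. Khandekar et al. [22] and Gupta, Nagarajan and Ravi [17] treat several problems under a cardinality bound. Haeupler, Hershkowitz and Zuzic [19] point to randomization as an obstacle in robust optimization. They overcome it for group Steiner problems with listed scenarios by constructing a new kind of tree embedding.

In this paper we give black-box reductions from randomized and average-case online algorithms, together with matching lower bounds for the robust problem.

### 1.1 Preliminaries

A *covering problem* has a set $\mathcal C$ of $n\ge 4$ clients and a finite set of resources with nonnegative additive costs $c$. Each client has a nonempty, upward closed collection of resource sets that *serve* it. A set of clients is served if each of its members is served. This is the model of [16]; it excludes capacity constraints that couple different clients.

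Let $\mathrm{cost}_2(S,F)$ be the least cost of extending the resource set $F$ so that it serves $S$, and let $\mathrm{opt}(S)=\mathrm{cost}_2(S,\emptyset)$. The function $\mathrm{cost}_2$ is nondecreasing and subadditive in $S$, and nonincreasing in $F$.

Given a family $\mathcal S\subseteq 2^{\mathcal C}$ of scenarios and an inflation factor $\lambda\ge1$, the *robust problem* is to choose $F$ minimizing
$$c(F)+\lambda\max_{S\in\mathcal S}\mathrm{cost}_2(S,F).$$
We write the optimum as $\mathrm{OPT}=\Phi^*+\lambda T^*$, where $\Phi^*$ is the first-stage cost of an optimal solution. We will often use the following fact:
$$\mathrm{opt}(Y)\le\Phi^*+tT^*\quad\text{if $Y$ is contained in a union of $t$ scenarios.}\tag{1}$$
The *max-min problem* is to find $S\in\mathcal S$ maximizing $\mathrm{opt}(S)$.

We consider three descriptions of $\mathcal S$.

- In the *explicit model*, the scenarios are listed.
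- In the *matroid model*, they are the independent sets of a matroid of rank $k$, given by an independence oracle. We discard clients that belong to no scenario. The cardinality and partition models of [10] are special cases.
- In the *oracle model*, we may submit any $F$ and receive a scenario maximizing $\mathrm{cost}_2(S,F)$.

An online algorithm knows the instance and must serve each request on arrival, whatever the sequence. It is *obliviously $\alpha$-competitive* if its expected cost on every fixed sequence $\sigma$ is at most $\alpha\,\mathrm{opt}(\sigma)$. It is *i.i.d. $\alpha$-competitive* if the following holds for every distribution $\mu$ on $\mathcal C$ and every horizon $h$, both told to it in advance: on a sequence $\sigma$ of $h$ independent draws from $\mu$, its expected cost is at most $\alpha\,\mathbb E[\mathrm{opt}(\sigma)]$. The first property implies the second. Running times of online algorithms may depend polynomially on the number of requests.

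Logarithms written $\log$ are to base 2.

### 1.2 Our Contribution

The table gives the factor that is lost, in addition to $\alpha$, in passing from a randomized online algorithm to a robust algorithm.

| Scenarios | Online guarantee needed | Factor lost | Restriction |
|---|---|---|---|
| Any matroid | i.i.d. | $\Theta(\log n/\log\log n)$ | polynomial time |
| List of $p$ scenarios | oblivious | $\Theta(\log p/\log\log p)$ | polynomial time |
| Exact oracle | oblivious | $n^{1/4}$, up to logarithmic factors | $\mathrm{poly}(n)$ calls, any running time |

The first two lower bounds assume NP $\not\subseteq$ BPP. The third is unconditional, and its instances have exponentially many resources.

The greedy adversary of [10] cannot be used with an i.i.d. algorithm, because the algorithm promises nothing on the sequence that this adversary builds. In Section 2 we let the adversary choose a distribution instead. A run of the algorithm assigns a price to every client, namely the cost of serving that client next. A no-regret rule moves the distribution toward expensive clients, until no scenario is much more expensive than a random sample. We then combine a few of the runs into one first stage.

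Applied to the algorithms of [24, 15, 3], this gives polylogarithmic approximations in the matroid model for group Steiner forest, for edge-connectivity network design with polylogarithmic requirements, and, in quasi-polynomial time, for directed Steiner tree. The reduction of [16] does not accept those algorithms. For the problems studied in [17] under a cardinality bound, the specialized algorithms there remain preferable.

In Section 3 we show that the max-min problem under a cardinality bound loses nothing. The factor $\frac{e}{e-1}\alpha$ of [10, Theorem 2] holds, up to $\epsilon$ and in expectation, for i.i.d. algorithms.

Section 4 treats the oracle model. For set cover, an approximate oracle and LP rounding suffice however many scenarios there are [10, Theorem 1]. We show that this fails for group Steiner tree on trees of depth two, even with an exact oracle. In Section 5 we show that, in the matroid model, robust group Steiner tree has ratio $O(\log^2 s)$ on trees and $O(\log^3 s)$ on general graphs, where $s$ is the input size. These are the classical bounds for the non-robust problem.

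## 2 A pricing approach for robust covering

Fix a matroid with base polytope $P$ and an i.i.d. $\alpha$-competitive algorithm $\mathcal A$. The idea of building a first stage from a sample comes from stochastic optimization [18, 12, 14]. Second stages that treat each client separately appear in [17, 8]. Here no distribution is given, and we must find one.

First, for each client $u$, run $\mathcal A$ with horizon 1 on the distribution concentrated at $u$. This gives a set $G_u$ that serves $u$. Let $B=\max_u c(G_u)$, so that
$$\mathbb E[B]\le\alpha n\max_u\mathrm{opt}(\{u\}).\tag{2}$$
If $B=0$, all clients can be served for free, so assume $B>0$.

An *experiment* at a point $x\in P$, with an integer parameter $K\ge1$, proceeds as follows.

1. Run $\mathcal A$ on a sequence $\sigma$ of $h=Kk$ independent draws from $x/k$. Let $F_t$ be the set it owns after $t$ requests.
2. For each $0\le t<h$ and each client $u$, give $u$ to a copy of the state of $\mathcal A$ after $t$ requests. The *patch* for $(t,u)$ is the cheaper of $G_u$ and the set that the copy adds. Let $p_{t,u}\in[0,B]$ be its cost.

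The set $F_t$ together with this patch serves $u$. Request $t+1$ is independent of the state after $t$ requests, and therefore
$$\mathbb E\Big[\sum_u x_u\,p_{t,u}\Big]\le k\,\mathbb E\big[c(F_{t+1})-c(F_t)\big].\tag{3}$$

We perform $R$ rounds, where $R$ is a perfect square. Round $\ell$ runs a fresh experiment at a point $x^\ell$ and derives from it a price vector $g^\ell\in[0,B]^n$, in a way specified later. The point $x^\ell$ is the Euclidean projection of $\eta(g^1+\dots+g^{\ell-1})$ onto $P$, where $\eta=1/(B\sqrt R)$. This projection can be computed in polynomial time using submodular minimization [11].

**Lemma 1** *Let $\bar g=\frac1R\sum_\ell g^\ell$. For every outcome of the experiments and every scenario $S$,*
$$\sum_{u\in S}\bar g_u\le\frac1R\sum_\ell g^\ell\cdot x^\ell+\frac{2nB}{\sqrt R}.$$

**Proof:** The rule for $x^\ell$ is follow-the-regularized-leader with regularizer $\|x\|^2/(2\eta)$. Its standard guarantee [26, Section 2] is that, for all vectors $g^\ell$ and every $y\in P$,
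$$\sum_\ell g^\ell\cdot(y-x^\ell)\le\frac{\|y\|^2}{2\eta}+\eta\sum_\ell\|g^\ell\|^2 .$$
The right side is at most $2nB\sqrt R$. Take $y$ to be the indicator vector of a base containing $S$. ■

The sample in an experiment need not be a scenario, but a few scenarios cover it. Let $M\ge2$ be the least integer with $M^{M^2}\ge n$, and put $L=M^2$. Then $L\le n$ and $L=O(\log n/\log\log n)$. The next proof counts flats, in the manner of Karger's analysis of matroid sampling [21].

**Lemma 2** *Let $K=\lceil\lambda/M\rceil$ and $V=\Phi^*+3(\lambda+L)T^*$. In an experiment at any $x\in P$ we have $\mathbb E[\mathrm{opt}(\sigma)]\le V$.*

**Proof:** Let $\chi$ be the least number of independent sets that cover the clients of $\sigma$. By Edmonds' theorem [7], a set is a union of $t$ independent sets if and only if each of its subsets $Y$ satisfies $|Y|\le t\cdot\mathrm{rank}(Y)$. So if $\chi>t$, some flat of rank $\rho\ge1$ receives more than $t\rho$ draws.

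There are at most $n^\rho$ flats of rank $\rho$. A draw falls into a given one with probability at most $\rho/k$. Hence that flat receives at least $t\rho$ draws with probability at most
$$\binom{Kk}{t\rho}(\rho/k)^{t\rho}\le(eK/t)^{t\rho}.$$
For $t\ge t_0=3KM+L+1$ we have $eK/t\le 1/M$. Since $n\le M^L$,
$$\Pr[\chi>t]\le\sum_{\rho\ge1}(nM^{-t})^\rho\le2^{L-t+1}.$$
It follows that $\mathbb E[\chi]\le t_0+1\le3\lambda+3M+L+2\le3(\lambda+L)$. Now apply (1). ■

**Theorem 1** *Suppose a covering problem has a polynomial-time i.i.d. $\alpha$-competitive algorithm. Then its robust version in the matroid model has a randomized polynomial-time $O(\alpha\log n/\log\log n)$-approximation. The second stage is also computed in polynomial time, and the adversary may see all random choices.*

**Proof:** Assume first that $\lambda\le n$. Take $K$ and $V$ as in Lemma 2, and let $\sqrt R=2n^2K$. In round $\ell$, let $F^\ell$ be the final set $F_h$, and let $g^\ell_u=\min_t p_{t,u}$. Thus $F^\ell$ and a stored patch of cost $g^\ell_u$ together serve $u$.

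Condition on everything that precedes round $\ell$. Competitiveness and Lemma 2 give $\mathbb E[c(F^\ell)]\le\alpha V$. Averaging (3) over the $Kk$ values of $t$ gives $\mathbb E[g^\ell\cdot x^\ell]\le\alpha V/K$. Define
$$\bar C=\frac1R\sum_\ell c(F^\ell),\qquad \bar G=\max_{S\in\mathcal S}\sum_{u\in S}\bar g_u .$$
By (1) and (2), $\mathbb E[B]\le\alpha nV$. Lemma 1 now yields
$$\mathbb E[\bar C]\le\alpha V,\qquad\mathbb E[\bar G]\le2\alpha V/K.\tag{4}$$

*Case 1: $\lambda<L$.* Buy nothing in the first stage. Given $S$, choose the round $\ell$ minimizing $c(F^\ell)+\sum_{u\in S}g^\ell_u$, and buy $F^\ell$ and its patches for $S$. The worst-case cost is at most $\lambda(\bar C+\bar G)$. By (4), the expectation of this bound is at most
$$3\alpha\lambda V\le3\alpha(L\Phi^*+6L\lambda T^*)\le18\alpha L\cdot\mathrm{OPT}.$$

*Case 2: $L\le\lambda\le n$.* Here $V\le6\,\mathrm{OPT}$. Call round $\ell$ *cheap* if $c(F^\ell)\le2\bar C$, and say that it *suits* $u$ if $g^\ell_u\le2M\bar g_u$. At least $R/2$ rounds are cheap, and at most $R/(2M)$ rounds fail to suit any given client. So for every set of clients, some cheap round suits all but a $1/M$ fraction of them. Since $n\le M^L$, a greedy choice of at most $L+1$ cheap rounds includes a round that suits each client.

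In the first stage, buy $F^\ell$ for each chosen round. In the second stage, buy for each active client its patch from a chosen round that suits it. The worst-case cost is at most
$$2(L+1)\bar C+2M\lambda\bar G.\tag{5}$$
As $\lambda/K\le M$, the expectation of (5) is at most $(6L+2)\alpha V\le42\alpha L\cdot\mathrm{OPT}$.

*Case 3: $\lambda>n$.* Replace $\lambda$ by $n$, which does not increase the optimum, and apply Case 2. Then buy the selected patches of all $n$ clients in the first stage. Every singleton is a scenario, so these patches cost at most $2Mn\bar G$. Hence (5), with $n$ in place of $\lambda$, still bounds the total cost.

In each case the cost bound is computable, since the greedy algorithm finds $\bar G$. By repeating the procedure and keeping the smallest bound, we obtain the ratio with high probability. ■

**Corollary 1** *A polynomial-time obliviously $\alpha$-competitive algorithm gives a randomized $O(\alpha\log p/\log\log p)$-approximation for any list of $p\ge4$ scenarios.*

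**Proof:** Regard each scenario as a single client, and take $k=1$. The online algorithm serves such a client by serving its members one after another. Apply Theorem 1. ■

Appendix A shows that Theorem 1 and Corollary 1 are optimal up to constant factors, unless NP $\subseteq$ BPP.

## 3 The max-min problem

Under a cardinality bound, a sample of $k$ clients is itself a scenario. We weight the steps of an experiment so that the recurrence in the proof of [10, Theorem 2] holds in aggregate, although it need not hold at any single step.

**Theorem 2** *Let $\mathcal S=\{S:|S|\le k\}$ with $1\le k\le n$, and let $Z^*=\max_{S\in\mathcal S}\mathrm{opt}(S)$. Given a polynomial-time i.i.d. $\alpha$-competitive algorithm, one can sample a scenario $S$ with*
$$\mathbb E[\mathrm{opt}(S)]\ge\frac{1-1/e-\epsilon}{\alpha}\,Z^*$$
*in time polynomial in the input size, $\alpha$ and $1/\epsilon$.*

**Proof:** Use $K=1$ and $\sqrt R=\lceil2\alpha n^2/\epsilon\rceil$. Output the sample of a uniformly random round.

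To define the prices, put $a=1-1/k$ and $\theta_t=a^{k-1-t}/k$ for $0\le t<k$, with $0^0=1$. These weights sum to $1-a^k\in[1-1/e,\,1]$. In each round let
$$g_u=\sum_t\theta_t\,p_{t,u},\qquad D=\sum_t\theta_t\,c(F_t).$$

Let $S^*$ be an optimal scenario. For every $t$, the set $F_t$ together with its patches for $S^*$ serves $S^*$. Hence $Z^*\le c(F_t)+\sum_{u\in S^*}p_{t,u}$. Taking the weighted sum gives
$$(1-1/e)Z^*\le D+\sum_{u\in S^*}g_u.\tag{6}$$

Condition on everything that precedes the round, and let $W_t=\mathbb E[c(F_t)]$. By (3),
$$\mathbb E[D+g\cdot x]\le\sum_t\theta_t\big(W_t+k(W_{t+1}-W_t)\big)=\sum_t\big(a^{k-1-t}W_{t+1}-a^{k-t}W_t\big)\le W_k .$$
By competitiveness, $W_k\le\alpha\,\mathbb E[\mathrm{opt}(\sigma)]$.

Now average (6) over the rounds, apply Lemma 1 to $S^*$, and take expectations. We obtain
$$(1-1/e)Z^*\le\alpha\,\mathbb E[\mathrm{opt}(S)]+2n\,\mathbb E[B]/\sqrt R .$$
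By (2), the last term is at most $\epsilon Z^*$. ■

## 4 The oracle model

### 4.1 An upper bound

As in [16], we feed the answers of the oracle to the online algorithm. The new difficulty is that an answer may be tailored to the particular runs that we have bought. We deal with large answers separately and split small answers into blocks. Ruszinkó [25] uses a similar division to bound the size of cover-free families.

**Theorem 3** *Suppose an instance has an obliviously $\alpha$-competitive algorithm $\mathcal A$. With at most $n+1$ oracle calls and unrestricted computation, one can find a first stage whose robust cost is $O(\alpha(n\log n)^{1/4})\cdot\mathrm{OPT}$.*

**Proof:** Let $\gamma=\lceil(n\log n)^{1/4}\rceil$. If $\lambda\le\gamma$, the empty first stage costs at most $\lambda(\Phi^*+T^*)\le\gamma\,\mathrm{OPT}$. So assume $\lambda>\gamma$, and put
$$\Lambda=\lceil\lambda\rceil,\qquad b=\lceil n/\gamma^3\rceil,\qquad m=\lfloor b\log n\rfloor+1=O(\gamma).$$

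Let $\mathcal A(\sigma)$ be the random set bought on a sequence $\sigma$. We claim that some set $F(\sigma)$ serves $\sigma$, costs at most $2m\,\mathbb E[c(\mathcal A(\sigma))]$, and satisfies
$$\mathrm{cost}_2(Y,F(\sigma))\le4\,\mathbb E[\mathrm{cost}_2(Y,\mathcal A(\sigma))]\quad\text{whenever }|Y|\le b.\tag{7}$$
To see this, take the union of $m$ independent runs, each conditioned on costing at most twice the mean. By Markov's inequality, one such run violates (7) for a given $Y$ with probability at most $1/2$. There are at most $n^b<2^m$ nonempty sets $Y$, which proves the claim.

Start with $X=\emptyset$ and an empty sequence $\sigma$, and repeat the following steps.

1. Let $F$ be the union of $F(\sigma)$ and an optimal solution for $X$. Submit $F$ to the oracle and receive $S$.
2. Let $S'$ consist of the clients of $S$ that are in neither $X$ nor $\sigma$. If $S'=\emptyset$, stop.
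3. If $|S'|>n/\gamma^2$, add $S'$ to $X$. Otherwise append $S'$ to $\sigma$, and stop if this is the $\Lambda$-th append.

Output the submitted set of least robust cost. Every iteration except the last adds a new client, so there are at most $n+1$ calls. Once a choice of $F(\sigma)$ is fixed for each $\sigma$, the process is deterministic. Hence the guarantee of $\mathcal A$ applies to the sequences that it builds.

The set $X$ is enlarged fewer than $\gamma^2$ times. By (1), we always have $\mathrm{opt}(X)\le\gamma\,\mathrm{OPT}$ and $\mathrm{opt}(\sigma)\le2\,\mathrm{OPT}$. Therefore every submitted set costs $O(\alpha\gamma)\,\mathrm{OPT}$.

If we stop in step 2, the last submitted set has second-stage cost zero. Otherwise there are $\Lambda$ appends. At each of them, split $S'$ into at most $\gamma$ blocks of size at most $b$. By (7),
$$\mathrm{cost}_2(S,F)\le4\gamma\,\mathbb E[\mathrm{cost}_2(S',\mathcal A(\sigma))]\le4\gamma\Big(\mathbb E[c(\mathcal A(\sigma S'))]-\mathbb E[c(\mathcal A(\sigma))]\Big).$$
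The differences on the right sum to at most $2\alpha\,\mathrm{OPT}$. So at one of the appends, $\lambda\,\mathrm{cost}_2(S,F)\le8\gamma\alpha\,\mathrm{OPT}$. Since $S$ is a worst scenario for that $F$, the theorem follows. ■

### 4.2 Lower bounds

In *group Steiner tree*, the resources are the edges of a rooted undirected graph. A client is a group of vertices, and it is served when one of these vertices is connected to the root. The input size $s$ counts vertices, edges and the total size of the groups.

**Theorem 4** *There are two infinite families of group Steiner instances on trees of depth two with the following properties. For each instance and each randomized algorithm making at most $Q\ge2$ oracle calls, some scenario family forces the stated ratio with probability at least $3/4$, regardless of running time.*

(i) *The ratio is $\Omega(n^{1/4}/\log Q)$. These instances have $2^{O(n^{1/4})}$ edges and admit an obliviously $O(\log n)$-competitive algorithm.*

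(ii) *The ratio is $2^{(1-o(1))\sqrt{\log s}}/\log Q$.*

We describe a tree of depth two as follows. The $N$ edges at the root are called *gates* and cost 1 each, where $N$ is even. Each leaf edge below a gate is identified with the *set* of clients whose groups contain that leaf. To serve a client, one must own a gate and one of its sets that contains the client.

Call such an instance *evasive* if, for every set $J$ of at most $N/2$ gates, there is a collection $\mathcal S_J$ of scenarios with the following two properties.

- **(a)** For every $S\in\mathcal S_J$ and every gate $j\notin J$, sets of $j$ of total cost at most $1/N$ cover $S$.
- **(b)** If the gates in $F$ are exactly $J$ and $c(F)\le N/8$, then $\mathrm{cost}_2(S,F)\ge1/8$ for some $S\in\mathcal S_J$.

**Lemma 3** *Consider an evasive instance with $\lambda=N$. For every randomized algorithm making at most $Q\ge2$ calls, some scenario family forces ratio $\Omega(N/\log Q)$ with probability at least $3/4$. This holds even if a call may ask for the maximizer of an arbitrary function over the scenarios.*

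**Proof:** Let $w=\lceil\log(Q+1)\rceil+2$. If $w>N$ there is nothing to prove. Label each scenario of $\mathcal S_J$ with $J$, and let $\mathcal S^{\rm all}$ be the family of all labeled scenarios. All oracles break ties by one fixed order on $\mathcal S^{\rm all}$.

Choose a uniformly random set $J^*$ of $w$ gates. The hidden family is the union of the collections $\mathcal S_J$ with $J^*\not\subseteq J$. By (a), buying $J^*$ in the first stage shows that $\mathrm{OPT}\le w+1$.

Fix the coins of the algorithm and run it against $\mathcal S^{\rm all}$. This run does not depend on $J^*$. List the labels of its answers. Add to the list the gate set of its output $F$, provided this set has size at most $N/2$. Each listed set contains $J^*$ with probability at most $2^{-w}$. So with probability at least $3/4$, none of them does.

In that event every answer belongs to the hidden family, and it is the first maximizer there too. The algorithm therefore outputs the same $F$ against the hidden family. Either $c(F)>N/8$, or (b) supplies a hidden scenario whose inflated cost is at least $N/8$. Averaging over the coins gives one choice of $J^*$ for which this happens with probability at least $3/4$. ■

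Evasive instances also have a large gap for the LP of [10], even if each scenario is described by the convex hull of its integral solutions. On $\mathcal S^{\rm all}$, property (b) shows that every integral solution costs at least $N/8$. Fractionally, buy each gate to the extent $2/N$. For a scenario in $\mathcal S_J$, average the covers in (a) over $N/2$ gates outside $J$. This solution costs at most 3, so the gap is at least $N/24$.

Part (i) of Theorem 4 is proved in Appendix B. Part (ii) uses the fact that a value of a low-degree polynomial can be recovered from any line through the point, as in [2].

**Proof of Theorem 4(ii):** Let $d\ge2$. The gates are the vectors $j\in\mathbb Z_{\ge0}^d$ with coordinate sum at most $d$. Their number $N=\binom{2d}{d}$ is even. Choose a prime $q$ with $Nd<q\le2Nd$, and view the gates as points of $\mathbb F_q^d$. Each point lies on $t=(q^d-1)/(q-1)$ lines.

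The clients are the triples $(i,z,v)\in[N]\times\mathbb F_q^d\times\mathbb F_q$, and we call $i$ the *layer*. For each layer $i$, each line $\ell$ through $j$, and each polynomial $f$ on $\ell$ of degree at most $d$ with $f(j)=0$, gate $j$ has the set
$$\{(i,z,f(z)):z\in\ell\}.$$
Every set costs $1/(Nt)$.

Write $z_0=d-z_1-\dots-z_d$, and define $j_0$ in the same way. The polynomial $\prod_{r=0}^d\binom{z_r}{j_r}$ has degree $d$. It equals 1 at $j$. It vanishes at every other gate $j'$, because $j'_r<j_r$ for some $0\le r\le d$. Summing these polynomials over $j\in J$ gives a polynomial $f_J$ of degree at most $d$ that is 1 on $J$ and 0 on the other gates. Let $\mathcal S_J$ consist of the $N$ scenarios
$$S_{i,J}=\{(i,z,f_J(z)):z\in\mathbb F_q^d\},\qquad i\in[N].$$

If $j\notin J$, the restrictions of $f_J$ to the $t$ lines through $j$ define sets of $j$, and these sets cover $S_{i,J}$. This proves (a).

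If $j\in J$, a polynomial $f$ defining a set of $j$ differs from $f_J$ at $j$. The two then agree on at most $d$ points of the line. So covering $S_{i,J}$ through gates in $J$ requires at least $q^d/d$ sets of layer $i$. These cost at least
$$\frac{q^d}{dNt}>\frac{q-1}{dN}\ge1 .$$
A set $F$ as in (b) spends at most $1/8$ on the sets of some layer $i$. Extending it to serve $S_{i,J}$ requires either a new gate or further sets of cost at least $7/8$. This proves (b).

Finally, $s=O(q^{2d+2})$ and $\log q=2d+O(\log d)$. Hence $\log s\le(4+o(1))d^2$, while $\log N=(2-o(1))d$. Apply Lemma 3. ■

## 5 An improved algorithm for group Steiner tree

Theorem 1, applied to the algorithm of [1], already gives a polylogarithmic ratio for group Steiner tree in the matroid model. A direct argument gives a better ratio.

The standard relaxation asks for edge capacities that support a unit flow from the root to each group separately. Suppose it can be rounded in randomized polynomial time with loss $\beta$. One may take $\beta=O(\log^2s)$ on trees [13] and $\beta=O(\log^3s)$ on general graphs [13, 9].

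**Theorem 5** *In the matroid model, robust group Steiner tree has a randomized polynomial-time $O(\beta+\log^2s)$-approximation.*

On trees this is nearly optimal. Even the non-robust problem has no $\log^{2-\epsilon}s$-approximation unless NP has quasi-polynomial Las Vegas algorithms [20].

If $\lambda>n$, then $\mathrm{opt}(\mathcal C)\le\mathrm{OPT}$ by (1), and we serve all clients in the first stage. So assume $\lambda\le n$, and put $\Lambda=\lceil\lambda\rceil$ and $W=2\,\mathrm{OPT}$. For a vertex set $X$, let $\mathrm{dist}(X,u)$ be the distance from $X$ to the group of $u$. The next lemma applies the counting argument of [14] at every distance scale.

**Lemma 4** *For every $x\in P$ there is a tree $H$ containing the root such that $c(H)\le W$ and $\sum_u x_u\,\mathrm{dist}(H,u)=O(\log^2s)\,W/\Lambda$.*

**Proof:** Every group is within distance $W$ of the root, so we may assume $W>0$. Let $I=\lceil\log(n\Lambda)\rceil$ and $D_i=W/2^i$. For $1\le i\le I$ and each nonempty set $X$ of at most $2^{i+1}$ vertices, let
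$$U(i,X)=\{u:\mathrm{dist}(X,u)>D_i\}.$$
Call this set *heavy* if $\Lambda\sum_{u\in U(i,X)}x_u\ge2^{i+2}\ln s$.

Swap rounding [4] produces a random base that misses any given set $U$ with probability at most $\prod_{u\in U}(1-x_u)$. Let $Y$ be the union of $\Lambda$ independent bases drawn in this way. The expected number of heavy sets that $Y$ misses is at most
$$\sum_{i\ge1}s^{2^{i+1}}s^{-2^{i+2}}<1.$$
Fix a choice of $Y$ that misses none, and let $H$ be an optimal tree for $Y$. By (1), $c(H)\le W$.

For each $i$, let $X$ be a maximal set of vertices of $H$ whose pairwise distances exceed $D_i$. A tour around $H$ has length at most $2W$, so $|X|\le2^{i+1}$. By maximality, every client of $Y$ is within distance $D_i$ of $X$. Thus $Y$ misses $U(i,X)$, and this set is not heavy. It contains every client with $\mathrm{dist}(H,u)>D_i$. Consequently,
$$\sum_u x_u\,\mathrm{dist}(H,u)\le nD_I+\sum_{i=1}^I D_{i-1}\frac{2^{i+2}\ln s}{\Lambda}\le(1+8I\ln s)\frac W\Lambda .$$
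Since $I=O(\log s)$, the lemma follows. ■

**Proof of Theorem 5:** We use an LP with nonnegative edge capacities $y$, nonnegative amounts $f_{u,v}$, and a scalar $z$. Write $r_u=\sum_v f_{u,v}\,\mathrm{dist}(\{v\},u)$. The LP minimizes $\beta\,c(y)+\lambda z$ subject to the following constraints.

- For each client $u$, we have $\sum_v f_{u,v}=1$, and $y$ supports a flow from the root that delivers $f_{u,v}$ to each vertex $v$.
- For each scenario $S$, we have $\sum_{u\in S}r_u\le z$.

The greedy algorithm separates over the scenario constraints, so the LP can be solved in polynomial time.

By Lemma 4 and the minimax theorem, there is a random rooted tree $H$ of cost at most $W$ such that
$$\sum_{u\in S}\mathbb E[\mathrm{dist}(H,u)]=O(\log^2s)\,W/\Lambda\quad\text{for every scenario }S.$$
Let $y$ be its vector of edge probabilities. In each tree, route the flow of $u$ to a vertex of that tree nearest to the group of $u$. This shows that the value of the LP is $O(\beta+\log^2s)\,\mathrm{OPT}$.

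We round an optimal solution by filtering [23]. Enlarge the group of $u$ to include all vertices within distance $2r_u$ of it. The enlarged group receives at least half of the flow of $u$, so $2y$ is feasible for the standard relaxation with the enlarged groups. Round it to a tree of cost at most $2\beta\,c(y)$, and buy this tree in the first stage. In the second stage, join each active group to the tree by a shortest path. These paths cost at most $2z$ in every scenario. The total is at most twice the value of the LP. ■

## A Hardness of Improving Theorem 1

**Theorem 6** *There is a covering problem with a polynomial-time obliviously 2-competitive algorithm whose robust version has no randomized polynomial-time $\frac13\ln n/\ln\ln n$-approximation, unless NP $\subseteq$ BPP. This holds even for $k=1$.*

**Proof:** Take an unweighted set cover instance on $n$ elements, with $n$ large. Let $\tau$ be its optimum, and let $y$ be an optimal fractional cover, of value $\tau^*$. Put $a=\lceil\ln n\rceil$, $b=\lceil\ln a\rceil$ and $W=b\tau^*$.

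The clients are the elements. Each client needs all three of the following:

- a common resource, of cost $W$;
- its own private resource, of cost $1/a$;
- some set that contains it, of cost 1.

At the first request, the online algorithm buys the common resource and buys each set $r$ independently with probability $\min(1,by_r)$. For each request it buys the private resource, and it buys a set if one is still needed. A given client needs this extra set with probability at most $e^{-b}\le1/a$. On a sequence with $m\ge1$ distinct clients, the expected cost is therefore at most $2W+2m/a$. The optimum is at least $W+m/a$, so the algorithm is 2-competitive.

Now let $k=1$ and $\lambda=aW$. Buying the common resource and an optimal cover in the first stage gives
$$\mathrm{OPT}\le W+\tau+\lambda/a\le(2b+1)\tau .$$
Conversely, any solution of robust cost $Z$ yields a set cover of size at most $Z$. If its first stage contains a cover, we use that cover. Otherwise $Z\ge\lambda\ge(1+\ln n)\tau^*$, and the greedy cover is small enough.

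A $\rho$-approximation for the robust problem thus gives a $\rho(2b+1)$-approximation for set cover. For $\rho=\frac13\ln n/\ln\ln n$, this ratio is $(\frac23+o(1))\ln n$. Approximating set cover within $(1-\epsilon)\ln n$ is NP-hard for every fixed $\epsilon>0$ [6]. ■

## B Tight Example for Theorem 3

We prove Theorem 4(i). Let $N$ be large and even, and let $n=N^4$. For each set $J$ of at most $N/2$ gates, color the clients with $N^2$ colors, making all choices uniformly and independently. Let $\mathcal S_J$ consist of the classes of this coloring. There are at most $2^NN^2\le2^{2N}$ classes altogether.

**Lemma 5** *With probability $1-o(1)$, the following all hold.*

1. *Every class has between $N^2/2$ and $2N^2$ clients.*
2. *Two classes of different colorings share at most $N$ clients.*
3. *For every set $Y$ of at most $N^3/11$ clients, at most $|Y|\log n/(2N)$ classes contain $2N$ or more clients of $Y$.*

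**Proof:** By the Chernoff bound, a given class violates the first property with probability at most $2e^{-N^2/8}$. A given pair violates the second with probability at most $\binom nN N^{-4N}\le1/N!$. Union bounds over the classes and the pairs prove both properties.

For the third, fix $y=|Y|$, and put $D=2N$ and $m=\lfloor y\log n/D\rfloor+1$. There are at most $n^y\le2^{Dm}$ choices of $Y$ and at most $2^{Dm}$ choices of $m$ distinct classes. Prescribe a $D$-element subset of $Y$ for each of these classes. The probability that every class contains its prescribed subset is either $0$ or $N^{-2Dm}$. So the probability that all $m$ classes meet $Y$ in at least $D$ clients is at most
$$\binom yD^m N^{-2Dm}\le\Big(\frac{ey}{2N^3}\Big)^{Dm}\le8^{-Dm}.$$
The failure probability for this value of $y$ is therefore at most $2^{-Dm}\le2^{-2N}$. Summing over $y\le n$ completes the proof. ■

Fix colorings with these properties. Gate $j$ has every class of every coloring $J$ with $j\notin J$, each at cost $1/N$. It also has every singleton, at cost $1/N^2$.

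**The instance is evasive.** Property (a) is immediate. For (b), let $F$ have gate set $J$ and cost at most $N/8$. Its sets cover at most $2N^3$ clients per unit of cost, and so at most $n/4$ clients in all. Hence some class $S\in\mathcal S_J$ has at least three quarters of its clients unserved, which is at least $3N^2/8$ clients.

A gate in $J$ has no class of the coloring $J$. By the second property of Lemma 5, its sets cover at most $N^2$ clients of $S$ per unit of cost. Serving $S$ therefore requires either a new gate or sets of cost at least $3/8$. Lemma 3 now gives the ratio $\Omega(n^{1/4}/\log Q)$.

**The online algorithm.** The algorithm maintains a set $Y$ of clients, initially empty. Call a class *tight* if it contains at least $2N$ clients of $Y$.

1. At the first request, buy $\lceil\log n\rceil$ gates chosen uniformly and independently.
2. If a requested client lies in $Y$ or in a tight class, it is already served. Otherwise add it to $Y$ and buy its singleton under an owned gate.
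3. Buy every class that has just become tight. If no owned gate has that class, first buy a gate that does.
4. When $|Y|$ reaches $\lfloor N^3/11\rfloor$, buy all classes of the coloring $J=\emptyset$ under an owned gate. This costs $N$ and serves every client, so nothing more is bought.

Fix a nonempty request sequence, and let $Y$ denote the final set. No class contains more than $2N$ clients of $Y$. Thus every set covers at most $2N^2$ clients of $Y$ per unit of cost, and the optimum is at least $1+|Y|/(2N^2)$.

The algorithm spends $|Y|/N^2$ on singletons. By the third property of Lemma 5, it spends at most $|Y|\log n/(2N^2)$ on tight classes. If step 4 occurs, its cost is $N=O(|Y|/N^2)$.

It remains to count the gates. The tight classes depend only on the request sequence, and there are at most $n$ of them. Each belongs to at least half of the gates, so the initial gates miss it with probability at most $1/n$. The expected number of gates bought is therefore at most $\lceil\log n\rceil+1$. Hence the algorithm is obliviously $O(\log n)$-competitive, which completes the proof of Theorem 4(i). ■
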